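# A Short Proof of Global Tracking for Passivity-based PI Control of Bilinear Systems under a Uniform Rank Condition

Claude

*Autonomous unpublished manuscript*

**Abstract.** This note concerns the PI controller of Cisneros, Pirro, Bergna, Ortega, Ippoliti and Molinas for bilinear systems $\dot x=[A+\sum_i u_iB_i]x+d$ whose matrices satisfy a linear matrix inequality. A self-contained proof of their theorem is obtained by comparing two nonincreasing functions. For every admissible reference the closed loop is bounded. The augmented output tends to zero if the reference has a bounded derivative, and the state tracks the reference if a rank condition holds uniformly in time. The original proof uses both provisos tacitly, and an example shows that neither can be dropped. Tracking is deduced from the energy balance, with no estimate of the control or of the derivatives of the state, output or reference.

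## 1. Introduction

Averaged models of power converters are bilinear, and their incremental models are often passive. This property was used for regulation by Sanders and Verghese (1992), and it leads to the PI controllers of Jayawardhana et al. (2007) and Hernandez-Gomez et al. (2010). The extension to time-varying references is Proposition 1 of Cisneros et al. (2015), whose proof we simplify here.

That proof starts from a Lyapunov function $W$ and shows that an augmented output $y_a$ is square integrable. It then bounds, in turn, the state, the output, the control, the derivative of the error and the derivative of the output. Convergence of $y_a$ follows from the variant of Barbălat's lemma in Tao (1997), and tracking is deduced from it. Zare et al. (2023) take the same route for the proportional controller.

We keep $W$ and replace the convergence argument by one inequality. If $0\le f\le-\dot W$ and $\dot f\le M$ for a constant $M\ge0$, then $f^2+2MW$ is nonincreasing, as is $W$. Hence $f$ has a limit, which can only be zero. Under the uniform rank condition, $f$ may be taken to be a multiple of the *storage function*, whose derivative is already given by passivity. Tracking then needs neither the convergence of $y_a$ nor the derivative estimates behind it. For references with bounded derivative, the choice $f=-\dot W$ gives the convergence of $y_a$.

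These ingredients have precedents. That a one-sided bound on the derivative suffices in Barbălat's lemma is shown, in greater generality, by Karafyllis and Chaillet (2020, Proposition 2 and Lemma 3). See also Chaillet et al. (2025) for systems with inputs. Differentiating a power of the signal is the device of Tao (1997), also used by Farkas and Wegner (2016). The monotonicity of $2\int f-f^2$ for $f\ge0$, $\dot f\le1$ appears in the usual solution of Problem B4 of the 1973 Putnam Competition. The contribution of this note is the resulting shorter route to the tracking theorem. None of these results is invoked in the proof.

Section 2 states the problem, Section 3 derives the energy balance, and Section 4 proves the theorem. The next two sections are not part of the proof. Section 5 shows on the boost converter that the provisos are needed, and Section 6 treats periodic references for the modular multilevel converter. Section 7 concludes.

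## 2. Global Tracking Problem

The plant is
$$\dot x=Ax+d+\sum_{i=1}^m u_iB_ix, \tag{1}$$
with state $x\in\mathbb R^n$, control $u\in\mathbb R^m$, known disturbance $d(t)\in\mathbb R^n$ and constant matrices $A,B_i$. A reference $x_\star:\mathbb R_+\to\mathbb R^n$ is *admissible* if it is bounded and differentiable and
$$\dot x_\star=Ax_\star+d+\sum_{i=1}^m u_{i\star}B_ix_\star \tag{2}$$
for some bounded (Lebesgue measurable) control $u_\star$. *Global tracking* means that, from every initial condition, the closed-loop state and the control stay bounded and
$$\lim_{t\to\infty}[x(t)-x_\star(t)]=0. \tag{3}$$

The class of systems is that of Cisneros et al. (2015).

**Assumption 1.** There is a matrix $P=P^\top>0$ such that
$$Q:=-\tfrac12(PA+A^\top P)\ge0,\qquad PB_i+B_i^\top P=0,\quad i=1,\dots,m. \tag{4}$$

We write $\tilde x:=x-x_\star$ and $\tilde u:=u-u_\star$. As usual, solutions of the error equations are locally absolutely continuous, and relations involving their derivatives hold almost everywhere.

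## 3. Passivity of the Bilinear Incremental Model

The output and the storage function are
$$y:=\mathcal C(x_\star)x,\qquad \mathcal C(x_\star):=\begin{bmatrix}x_\star^\top B_1^\top\\ \vdots\\ x_\star^\top B_m^\top\end{bmatrix}P,\qquad V:=\tfrac12\tilde x^\top P\tilde x. \tag{5}$$
The following balance is due to Cisneros et al. (2015). We include its proof.

**Lemma 1.** *Under Assumption 1, for every admissible $x_\star$ we have $y=\mathcal C(x_\star)\tilde x$ and*
$$\dot V=-\tilde x^\top Q\tilde x+y^\top\tilde u. \tag{6}$$

**Proof.** By (4), $v^\top PB_iv=0$ for all $v\in\mathbb R^n$. The choice $v=x_\star$ gives $y_i=x^\top PB_ix_\star=\tilde x^\top PB_ix_\star$, which is the first claim. Subtracting (2) from (1),
$$\dot{\tilde x}=A\tilde x+\sum_{i=1}^m u_iB_i\tilde x+\sum_{i=1}^m\tilde u_iB_ix_\star. \tag{7}$$
Multiply on the left by $\tilde x^\top P$. The three terms become $-\tilde x^\top Q\tilde x$, $0$ and $y^\top\tilde u$. ∎

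## 4. A PI Global Tracking Controller

**Proposition 1.** *Let Assumption 1 hold, let $x_\star$ be admissible, and apply to (1) the controller*
$$\dot z=-y,\qquad u=-K_py+K_iz+u_\star, \tag{8}$$
*where $K_p,K_i$ are symmetric and positive definite. Define the augmented output*
$$y_a:=G(x_\star)\tilde x,\qquad G(x_\star):=\begin{bmatrix}\mathcal C(x_\star)\\ Q^{1/2}\end{bmatrix}.$$
*The following hold for every $(x(0),z(0))\in\mathbb R^n\times\mathbb R^m$.*

*(i) The solution exists for all $t\ge0$, and $x,z,y,u$ are bounded.*

*(ii) If $\dot x_\star$ is bounded, then $y_a(t)\to0$.*

*(iii) Suppose that $G(x_\star)$ has rank $n$ uniformly in time, that is, for some $\sigma>0$,*
$$|G(x_\star(t))v|\ge\sigma|v|\qquad\text{for all }t\ge0,\ v\in\mathbb R^n. \tag{9}$$
*Then (3) holds, whether or not $\dot x_\star$ is bounded.*

**Proof.** Let $k:=\min\{1,\lambda_{\min}(K_p)\}$ and
$$W:=V+\tfrac12z^\top K_iz,\qquad D:=\tilde x^\top Q\tilde x+y^\top K_py\ \ge\ k|y_a|^2.$$
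Substituting (8) in (6) gives
$$\dot V=-D+y^\top K_iz,\qquad \dot W=-D. \tag{10}$$
Thus $W$ is nonincreasing, so $(\tilde x,z)$ is bounded and cannot escape in finite time. Since $x_\star$ and $u_\star$ are bounded, (i) follows.

Now let $f$ be a locally absolutely continuous signal such that, for some constant $M\ge0$,
$$0\le f\le D,\qquad \dot f\le M. \tag{11}$$
Then
$$\frac{d}{dt}\left(f^2+2MW\right)=2f\dot f-2MD\le2M(f-D)\le0. \tag{12}$$
Both $W$ and $f^2+2MW$ are nonnegative and nonincreasing, so they converge, and therefore so does $f$. A positive limit would make $W$ eventually negative, because $\dot W\le-f$. Hence $f\to0$. It remains to choose $f$.

For (ii), take $f=D$. By (5), (7) and (8), $\dot D$ is a polynomial in the bounded signals $\tilde x,z,x_\star,\dot x_\star,u_\star$. So (11) holds, and $k|y_a|^2\le D\to0$.

For (iii), take $f=cV$ with $c:=2k\sigma^2/\lambda_{\max}(P)$. By (9), $f\le k\sigma^2|\tilde x|^2\le D$. By (10), $\dot f\le c\,y^\top K_iz$, and the right side is bounded. So (11) holds, and $V\to0$. ∎

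**Remark 1.** The statement printed in Cisneros et al. (2015) omits the bound on $\dot x_\star$ and writes the rank condition as $\operatorname{rank}G(x_\star)=n$. Their proof uses the bound immediately after their equation (17), and it needs uniformity to pass from $y_a\to0$ to $\tilde x\to0$. Without these provisos the respective conclusions are false (Section 5). Proposition 1 therefore contains their theorem as their argument establishes it, and it removes the bound on $\dot x_\star$ from the tracking claim.

**Remark 2.** Both provisos are mild. By (2), $\dot x_\star$ is bounded exactly when $d$ is. By compactness, (9) says that $G$ has rank $n$ on the closure of the range of $x_\star$. For a constant or periodic reference this is the same as rank $n$ at every instant.

**Remark 3.** The second monotone function in (iii) can be chosen independently of the initial condition. Completing the square in (10) gives
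$$\dot V\le\tfrac14z^\top K_iK_p^{-1}K_iz\le\kappa W,\qquad \kappa:=\tfrac12\lambda_{\max}\big(K_i^{1/2}K_p^{-1}K_i^{1/2}\big).$$
Under (9) it follows that
$$\frac{d}{dt}\left(cV^2+\kappa W^2\right)\le2\kappa W(cV-D)\le0,$$
and $V\to0$ as before. In this form the tracking argument uses only (10) and $cV\le D$, and no signal has to be bounded first.

## 5. Application to the Boost Converter

With the normalization $L=2$, $C=R=1$, the boost converter model of Cisneros et al. (2015) has $m=1$, $P=I$ and
$$A=\begin{bmatrix}0&0\\0&-1\end{bmatrix},\qquad B_1=\begin{bmatrix}0&-1\\1&0\end{bmatrix},\qquad G(x_\star)=\begin{bmatrix}-x_{2\star}&x_{1\star}\\0&0\\0&1\end{bmatrix}.$$
By Remark 2, condition (9) holds exactly when $x_{2\star}$ is bounded away from zero. This is the requirement those authors impose in their example. We use the same matrices, with a general disturbance as allowed in (1), to show that the provisos cannot be deleted.

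Let $K_p=K_i=1$, and let $a:\mathbb R_+\to(0,1]$ be smooth with $\int_0^\infty a\le\frac14$. Define $e,\zeta$ by the linear system
$$\dot e=a(\zeta-ae),\qquad\dot\zeta=-ae,\qquad e(0)=1,\quad\zeta(0)=0.$$
Since $\frac{d}{dt}(e^2+\zeta^2)=-2a^2e^2$, we have $|e|,|\zeta|\le1$. Hence $|\dot e|\le2a$, and so $e(t)\ge\frac12$ for all $t$. Set
$$x_\star:=\begin{bmatrix}0\\a\end{bmatrix},\qquad u_\star:=ae-\zeta,\qquad d:=\begin{bmatrix}au_\star\\ \dot a+a\end{bmatrix}.$$
These signals satisfy (2), so $x_\star$ is admissible, and $G(x_\star(t))$ has rank $2$ for every $t$. Substitution shows that $x=(-e,a)^\top$, $z=\zeta$ solves the closed loop, with $y=ae$ and $u=0$. Along this solution
$$|\tilde x(t)|\ge\tfrac12,\qquad y(t)\ge\tfrac12a(t).$$

*Uniformity cannot be dropped from (iii).* Take $a(t)=\frac14\exp(-t)$. Then $\dot x_\star$ is bounded and the rank is full at every instant, yet (3) fails.

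*The bound on $\dot x_\star$ cannot be dropped from (ii).* Take $a=b+\frac18(1-b)\exp(-t)$, where $b:\mathbb R_+\to[0,1]$ is a sum of smooth bumps. For $j=1,2,\dots$, the $j$th bump equals $1$ at $t=j$ and is supported in an interval of length $2^{-j}/8$. Then $\int_0^\infty a\le\frac14$ and $y(j)\ge\frac12$ for all $j$, so $y_a\not\to0$.

## 6. Application to the Modular Multilevel Converter

For the modular multilevel converter, Cisneros et al. (2015, Section 6) verify Assumption 1 and find that $G(x_\star)$ has full rank when $x_{2\star}^2\ne4x_{1\star}^2$. This inequality fails in every period if $x_{1\star}$ is constant and $x_{2\star}$ is a sinusoid of amplitude at least $2|x_{1\star}|$. Working with $V$ also covers this case. A related relaxation, by persistency of excitation, is studied for the proportional controller in Zare et al. (2023).

**Corollary 1.** *In the setting of Proposition 1, let $x_\star$ be $T$-periodic with bounded derivative. If $G(x_\star(t_0))$ has rank $n$ at a single instant $t_0$, then (3) holds.*

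**Proof.** By (ii), $y_a\to0$. At the times $t_j:=t_0+jT$ the matrix $G(x_\star)$ is the same injective matrix, so $V(t_j)\to0$. By (10) and (i), $\dot V\to0$. Therefore
$$\max_{[t_j,t_{j+1}]}V\le V(t_j)+T\sup_{t\ge t_j}|\dot V|\to0.\qquad∎$$

The converter model thus tracks every admissible periodic reference with bounded derivative for which $x_{2\star}^2-4x_{1\star}^2$ is not identically zero.

## 7. Conclusions

Under Assumption 1, the PI tracking theorem follows from the energy identities (10) and the single inequality (12). Taking $f$ to be the dissipation gives output convergence for admissible references with bounded derivative. Taking $f$ to be a multiple of the storage function gives global tracking under the uniform rank condition, with no bound on that derivative.
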